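\documentclass{amsart}
\usepackage{amsfonts,amssymb,enumerate,hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hilb}{\mathcal{H}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\srg}[1]{\mathrm{SRG}\left(#1\right)}
\newcommand{\srgc}[1]{\mathrm{cl}\,\mathrm{SRG}\left(#1\right)}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\inte}{\operatorname{int}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Sharp Crouzeix Inequality for the Scaled Relative Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well the scaled relative graph (SRG) of a bounded linear operator $T$ controls functions of $T$. For every polynomial $p$ of degree $n$, the norm of $p(T)$ is at most $\frac{4}{\pi^2}\log n+11$ times the supremum of $|p|$ on the SRG, and this is false if $11$ is replaced by any number less than $-3$. More generally, for matrix valued rational functions with poles of orders $n_1,\ldots,n_m$, the best constant is $\frac{4}{\pi^2}\sum_j\log n_j+O(m)$. If $T$ has no real spectrum, the closure of its SRG is a $(2+A/\pi)$-spectral set, where $A$ is the hyperbolic area of its upper half. We deduce a mapping theorem that locates the SRG of any rational function of $T$.
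\end{abstract}

\maketitle

\section{Introduction}

The scaled relative graph (SRG) of Ryu, Hannah and Yin \cite{RHY} replaces an operator by a region of the complex plane, so that questions about algorithms and feedback systems \cite{CFS} become questions about complex numbers. Pates \cite{Pat} showed that the SRG of a linear operator is a numerical range in disguise, and that it inherits hyperbolic versions of four classical properties of the numerical range, among them convexity and spectral inclusion. The SRG can now be computed for wide classes of linear operators \cite{NP}. The same projection of the Davis--Wielandt shell is studied by Lakos \cite{Lak} under the name of conformal range.

The operator $T$ whose SRG is known is seldom the one of final interest. After $n$ steps of a linear iterative method the error has been multiplied by a polynomial in $T$. Resolvent steps and feedback loops produce rational functions of $T$. One would like to analyse $h(T)$ by pretending that $T$ is a complex number ranging over its SRG. The sum and product rules of \cite{RHY} do not justify this, because they treat each occurrence of $T$ as a different operator. For the numerical range the corresponding principle is Crouzeix's inequality
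\[
\norm{p(T)}\leq 2\sup\{|p(z)|:z\in\mathrm{W}(T)\}.
\]
It was conjectured in \cite{Cro04}, established with larger constants in \cite{Cro07,CP}, and proved by Jin \cite{Jin} and by Lorist and Schwenninger \cite{LS}. The matrix valued version is in \cite{OAI}. This leaves a natural gap in the analogy drawn in \cite{Pat}: what is Crouzeix's inequality for the SRG?

The existing theory of spectral sets does not answer this question. The SRG is cut out by infinitely many disks and complements of disks, and its complement can have cusps and arbitrarily long narrow channels. Badea, Beckermann and Crouzeix \cite{BBC} treated intersections of finitely many disks of the Riemann sphere, with a constant quadratic in their number. The bounds in \cite{CG19,GW,CG26} grow linearly with the number of removed disks, or with the total angle of the concave boundary arcs. Those in \cite{PT} are matrix valued, and cover two disks and analytic Jordan domains. No bound of this kind can be uniform over all SRGs, since we will see that a constant independent of $p$ fails to exist even for one $2\times2$ matrix.

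Our main result is that the principle nevertheless holds for every operator, with a loss that is only logarithmic in the degree. The best constant for polynomials of degree $n$ is $\frac{4}{\pi^2}\log n+O(1)$, and it is less than $20$ for all $n\leq10^9$. We find the best constant for rational functions as well, up to a bounded error per pole. Logarithmic bounds are known in other settings, notably for Tadmor--Ritt operators on the unit disk \cite{Vit,Sch}, where the constant depends on a resolvent bound. Here there is no hypothesis on the operator or on the shape of its SRG. The operator theoretic tools come from \cite{DD,BBC,CP,RS}. The main new point is that the cost of a narrow channel in the double layer potential is given by the same integral that governs the decay of Green's function along the channel. A polynomial of degree $n$ therefore sees only a portion of the channel whose cost is about $\frac4{\pi^2}\log n$, and the rest can be filled in.

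Section~\ref{sec:2} collects the facts we need about the SRG and about spectral sets. Section~\ref{sec:31} contains the main theorem, its consequences for iterative methods and networks, and its proof. In Section~\ref{sec:32} we remove the dependence on the degree for operators with no real spectrum, and in Section~\ref{sec:33} we pass from the norm of $h(T)$ to its SRG.

\section{Notation and preliminaries}\label{sec:2}

\subsection{Basic notation}

An \emph{operator} is a bounded linear operator on a non-zero complex Hilbert space $\hilb$. Its spectrum is $\sigma(T)$, its numerical range is $\mathrm{W}(T)$, and its minimum modulus is $\gamma(T)=\inf\{\norm{T\vv}:\norm{\vv}=1\}$. We abbreviate $T-zI$ to $T-z$. The closure, interior and boundary of a set $X$ are $\mathrm{cl}\,X$, $\inte X$ and $\partial X$. Hyperbolic distance and area in the upper half-plane refer to the metric $|dz|/\im z$.

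\subsection{The scaled relative graph}\label{sec:22}

Let $\phi(z)=(\re z,|z|^2)$. The SRG of an operator $T$ is
\[
\srg{T}=\left\{z\in\C:\phi(z)=\left(\re\inner{T\vv}{\vv},\norm{T\vv}^2\right)\text{ for some unit vector }\vv\right\}.
\]
The map $\phi$ identifies $z$ with $\bar z$ and sends circles centred on the real axis into straight lines. It is projectively equivalent to the Beltrami--Klein mapping used in \cite{Pat}, and the \emph{hyperbolic convex hull} of a set $X$ is $\phi^{-1}(\mathrm{co}\,\phi(X))$. We use the following facts from \cite{Pat,RHY}.
\begin{enumerate}[i)]
\item $\phi(\srg{T})$ is convex.
\item For $\alpha\in\R$, the least and greatest distances from $\alpha$ to $\srgc{T}$ are $\gamma(T-\alpha)$ and $\norm{T-\alpha}$. In particular, real points of $\srgc{T}$ belong to $\sigma(T)$.
\item $\srgc{T}$ contains the approximate point spectrum, and hence $\partial\sigma(T)$.
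\item If $L$ is a M\"obius map with real coefficients and no pole on $\sigma(T)$, then $\srg{L(T)}=L(\srg{T})$.
\end{enumerate}

\subsection{Functions of an operator}

Put $\Sigma(T)=\srgc{T}\cup\sigma(T)$. For a matrix this is just $\srg{T}$. If $H$ is holomorphic near $\Sigma(T)$ and takes values in the $d\times d$ matrices, then $H(T)$ is the operator on $\C^d\otimes\hilb$ obtained by applying each entry of $H$ to $T$. By iii), $\partial\Sigma(T)\subseteq\srgc{T}$, so the maximum principle gives
\begin{equation}\label{eq:max}
\max_{\Sigma(T)}\norm{H}=\sup_{\srg{T}}\norm{H}.
\end{equation}
Given positive integers $n_1,\ldots,n_m$, a rational $H$ has \emph{type} $(n_1,\ldots,n_m)$ for $T$ if there are distinct points $p_1,\ldots,p_m\in(\C\cup\{\infty\})\setminus\Sigma(T)$ such that each entry of $H$ has a pole of order at most $n_j$ at $p_j$, and no other poles. A polynomial of degree at most $n$ has type $(n)$ for every $T$.

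\subsection{Spectral sets}\label{sec:24}

A compact set $X\supseteq\sigma(T)$ is \emph{$K$-spectral} for $T$ if $\norm{h(T)}\leq K\max_X|h|$ for all scalar rational $h$ with no poles on $X$. Let $U\supseteq\sigma(T)$ be a bounded open set whose boundary consists of finitely many positively oriented rectifiable closed curves. The \emph{double layer potential}, first used in this context in \cite{DD}, is the operator valued measure on $\partial U$ given by
\begin{equation}\label{eq:dlp}
d\nu_T(\xi)=\frac{1}{2\pi i}\left((\xi-T)^{-1}d\xi-(\bar\xi-T^*)^{-1}d\bar\xi\right).
\end{equation}
Its total mass is $2I$. The following result is \cite[Theorem 1]{CG26}, which is based on \cite{LS}. It is not needed for Theorem~\ref{thm:1}.
\begin{enumerate}[i)]\setcounter{enumi}{4}
\item Let $\lambda$ be a bounded measurable real function on $\partial U$ with $d\nu_T\geq\lambda I\,|d\xi|$, and let $\rho=2-\int\lambda\,|d\xi|$. Then $\mathrm{cl}\,U$ is $K$-spectral for $T$ with $K=\max\{\rho,1+\sqrt{\rho/2}\}$.
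\end{enumerate}

\section{Results}\label{sec:3}

\subsection{Polynomials and rational functions}\label{sec:31}

Let $K(n_1,\ldots,n_m)$ be the least constant such that
\[
\norm{H(T)}\leq K(n_1,\ldots,n_m)\sup_{z\in\srg{T}}\norm{H(z)}
\]
for every operator $T$ and every matrix valued rational function $H$ of type $(n_1,\ldots,n_m)$ for $T$. The next theorem says that each distinct pole costs a bounded amount, wherever it lies, and that its multiplicity enters only through a logarithm.

\begin{theorem}\label{thm:1}
For all positive integers $n_1,\ldots,n_m$,
\[
\max\Big\{m,\ \frac{4}{\pi^2}\sum_{j=1}^m\log n_j-3m\Big\}\leq K(n_1,\ldots,n_m)\leq\frac{4}{\pi^2}\sum_{j=1}^m\log n_j+5m+6.
\]
In particular, for every operator $T$ and every polynomial $p$ of degree at most $n$,
\begin{equation}\label{eq:poly}
\norm{p(T)}\leq\left(\frac{4}{\pi^2}\log n+11\right)\sup_{z\in\srg{T}}|p(z)|.
\end{equation}
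The lower bound remains valid if only scalar functions and real $2\times2$ matrices are allowed, and, when $m=1$, if only polynomials are allowed.
\end{theorem}

Since $\frac4{\pi^2}\log n_j+5\leq5n_j$, we also have
\begin{equation}\label{eq:deg}
K(n_1,\ldots,n_m)\leq5(n_1+\cdots+n_m)+6.
\end{equation}
We look at three examples before turning to the proof.

\begin{example}[The degree cannot be ignored]
The SRG of $N=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ is the union of the two disks $|z\mp i/2|\leq1/2$ \cite{Pat}. Given $\varepsilon>0$, consider the function equal to $1/(\varepsilon-iz)$ on the upper disk and to $1/(\varepsilon+iz)$ on the lower one. By Mergelyan's theorem some polynomial $q$ approximates it to within $1$. Then $p(z)=zq(z)$ is bounded by $2$ on $\srg{N}$, whereas $\norm{p(N)}=|q(0)|\geq1/\varepsilon-1$. So $\srg{N}$ is not $K$-spectral for any $K$.
\end{example}

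\begin{example}[Iterative methods]
Let $X$ be compact and symmetric about the real axis, and let $p$ be the residual polynomial of $n$ steps of a method for solving $T\vv=\mathbf{b}$. Taking $T=zI$ on one side and using \eqref{eq:poly} on the other gives
\[
\max_X|p|\leq\sup\{\norm{p(T)}:\srg{T}\subseteq X\}\leq\left(\frac{4}{\pi^2}\log n+11\right)\max_X|p|.
\]
The worst case over an SRG class of linear operators is therefore a scalar problem, up to a logarithm, for any choice of step sizes and momentum. The relative residual of GMRES is bounded by the minimum of the right hand side over $p(0)=1$, with $X=\srgc{T}$. If $\sigma(T)$ avoids $(-\infty,0]$, then so does $X$ by ii), and this bound decays geometrically. The numerical range of such an operator can contain the origin, in which case Crouzeix's inequality gives no decay.
\end{example}

\begin{example}[Networks]
Suppose that identical linear time invariant agents, each with $q$ coupling channels, are interconnected through a matrix $T$. At a fixed frequency the closed loop response is $H(T)$, where
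\[
H(z)=P_{22}+zP_{21}(I-zP_{11})^{-1}P_{12}
\]
and $P_{11}$ is $q\times q$. The orders of the poles of $H$ add up to at most $q$. If $I-zP_{11}$ is invertible on $\srg{T}$, then by \eqref{eq:deg} the gain of the network is at most $5q+6$ times the largest gain of a single agent in feedback with a number $z\in\srg{T}$. Neither the number of agents nor the conditioning of the eigenvectors of $T$ appears.
\end{example}

The upper bound in Theorem~\ref{thm:1} rests on four lemmas. The first replaces $\Sigma(T)$ by a region with finitely many sides. A \emph{polygon} is a set
\[
Y=\{x+iy:a\leq x\leq b,\ \theta(x)\leq|y|\leq\Theta(x)\},
\]
where $a<b$, the non-negative functions $\theta$ and $\Theta$ have the form
\[
\Theta(x)^2=\min_l\left(R_l^2-(x-\beta_l)^2\right),\qquad\theta(x)^2=\max\Big\{0,\ \max_k\left(r_k^2-(x-\alpha_k)^2\right)\Big\},
\]
and $\theta<\Theta$ on $(a,b)$. There are finitely many real centres $\beta_l,\alpha_k$ and positive radii $R_l,r_k$. We call the circles $|z-\alpha_k|=r_k$ the \emph{inner circles}, and there may be none. The polygon \emph{encloses} $T$ if $\mathrm{cl}\,\mathrm{W}(T)$ lies in $a<\re z<b$, if $\norm{T-\beta_l}<R_l$ for all $l$, and if $T-\alpha_k$ is invertible with $\gamma(T-\alpha_k)>r_k$ for all $k$. In that case $\Sigma(T)\subseteq\inte Y$. Note that $Y$ encloses each $z\in\inte Y$, viewed as an operator on $\C$.

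\begin{lemma}\label{lem:1}
Every open set $U\supseteq\Sigma(T)$ contains a polygon that encloses $T$.
\end{lemma}

\begin{proof}
Let $z\notin\srgc{T}$. By i), a line strictly separates $\phi(z)$ from the compact set $\phi(\srgc{T})$, and after a small tilt the line is not vertical. By ii), this means that for some $\alpha\in\R$ and $r>0$,
\begin{equation}\label{eq:sep}
|z-\alpha|>r>\norm{T-\alpha}\quad\text{or}\quad|z-\alpha|<r<\gamma(T-\alpha).
\end{equation}
In the second case the disk with centre $\alpha$ and radius $r$ avoids $\partial\sigma(T)$, by iii). If $z\notin\Sigma(T)$ it therefore avoids $\sigma(T)$, and $T-\alpha$ is invertible.

Fix $R>\norm{T}$. Finitely many of the open disks and exteriors of disks just found cover the compact set $\{|z|\leq R\}\setminus U$. Remove them from $\{|z|\leq R\}$ and call the result $Y$. Then $\Sigma(T)\subseteq\inte Y$ and $Y\subseteq U$. The set $\phi(Y)$ is compact and convex with non-empty interior. Hence $\re Y$ is an interval $[a,b]$, and the vertical sections of $\phi(Y)$ over $(a,b)$ have positive length. So $Y$ is a polygon. It encloses $T$, because $\mathrm{W}(T)$ and $\srg{T}$ have the same real parts.
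\end{proof}

The boundary of a polygon consists of finitely many circular arcs and vertical segments. We orient it positively, write $\xi=x+iy$ on it, and with $\nu_T$ as in \eqref{eq:dlp} we define
\[
d\mu_T=d\nu_T+\frac{dx}{2\pi y}\,I,\qquad\rho(Y)=2+\frac1\pi\int_{\{\theta>0\}}\frac{dx}{\theta(x)}-\frac1\pi\int_a^b\frac{dx}{\Theta(x)}.
\]
The form $dx/y$ is zero on the vertical segments. Any one circle contributes at most $\pi$ to either integral. On each arc $\mu_T$ is the operator Poisson kernel of the corresponding circle, as used in \cite{BBC}.

\begin{lemma}\label{lem:2}
If $Y$ encloses $T$, then $\mu_T$ is a positive measure on $\partial Y$ with total mass $\rho(Y)I$. Its mass on any one inner circle is at most $I$.
\end{lemma}

\begin{proof}
On a circle $\xi=\alpha+re^{it}$ with $\alpha\in\R$ we have $dx/y=-dt$, and so
\[
d\mu_T=(\bar\xi-T^*)^{-1}\left(r^2-(T-\alpha)^*(T-\alpha)\right)(\xi-T)^{-1}\frac{dt}{2\pi}.
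\]
The middle factor and $dt$ are both positive on the outer arcs and both negative on the inner ones. On a vertical segment the same formula holds with middle factor $2x-T-T^*$ and with $dy$ in place of $dt$, and the signs again agree. The total mass is $2+\frac1{2\pi}\oint dx/y=\rho(Y)$. Finally, the formula defines a positive measure on the whole of an inner circle, traversed clockwise. The resolvent is holomorphic inside that circle, so this measure has mass $I$.
\end{proof}

The next lemma adapts the argument of Crouzeix and Palencia \cite{CP}, in the form given by Ransford and Schwenninger \cite{RS}, to functions that are larger than $1$ on part of the boundary. Recall that a bounded holomorphic function on $\inte Y$ has non-tangential limits almost everywhere on the arcs of $\partial Y$, and that Cauchy's formula holds with these limits.

\begin{lemma}\label{lem:3}
Let $Y$ enclose $T$, and let $F$ be holomorphic and matrix valued on $\inte Y$ with $\norm{F}\leq M$, where $M\geq1$. Suppose that $\rho'\geq\rho(Y)$, and that $\int\norm{F}d\mu_Z\leq\rho'I$ both for $Z=T$ and for every scalar $Z\in\inte Y$. Then $\norm{F(T)}\leq\rho'+M^2$.
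\end{lemma}

\begin{proof}
Define a holomorphic function on $\inte Y$ by
\[
G(z)=\frac1{2\pi i}\oint F(\xi)^*\frac{d\xi}{\xi-z}+\frac1{2\pi}\oint F(\xi)^*\frac{dx}{y}.
\]
For each $Z$ as in the statement, Cauchy's formula gives $F(Z)^*+G(Z)=\int F^*\otimes d\mu_Z$. By Lemma~\ref{lem:2} and the Cauchy--Schwarz inequality, this has norm at most $\rho'$. Taking $Z$ scalar shows that $\norm{G}\leq\rho'+M$ on $\inte Y$.

Let $C$ be the supremum of $\norm{F_1(T)}$ over holomorphic $F_1$ of the same size as $F$ with $\norm{F_1}\leq1$ on $\inte Y$. It is finite since $\sigma(T)\subseteq\inte Y$. Put $B=F(T)$ and $\kappa=\norm{B}$. The identity $BB^*B=B(B^*+G(T))B-(FGF)(T)$ gives
\begin{equation}\label{eq:cubic}
\kappa^3\leq\rho'\kappa^2+CM^2(\rho'+M).
\end{equation}
This applies to each $F_1$, with $M=1$ and $\rho'=\rho(Y)$. Taking the supremum gives $C^2\leq\rho(Y)C+\rho(Y)+1$, that is, $C\leq\rho(Y)+1$. Now return to $F$. If $\kappa>\rho'+M^2$, then $C$ and $\rho'+M$ are both less than $\kappa$, and \eqref{eq:cubic} gives $\kappa\leq\rho'+M^2$, a contradiction.
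\end{proof}

The quantity $\rho(Y)$ is not bounded in terms of anything we control. It is large when the \emph{channel} $\{x+iy:a\leq x\leq b,\ |y|<\theta(x)\}$ is long compared to its width. We measure position along the channel by
\[
s(x)=\int_{[a,x]\cap\{\theta>0\}}\frac{dx'}{\theta(x')},\qquad S=s(b).
\]
Suppose $S>0$, and let $\Omega=(\C\cup\{\infty\})\setminus Y$. Define $\tau:\Omega\to\R/S\mathbb{Z}$ by $\tau(z)=s(\re z)$ in the channel and $\tau(z)=0$ elsewhere. This map is continuous, since the channel meets the rest of $\Omega$ only at $x=a$ and $x=b$. Write $\mathrm{d}$ for distance on the circle $\R/S\mathbb{Z}$. For $p\in\Omega$, let $g_p$ be Green's function with pole $p$ for the component of $\Omega$ containing $p$, extended by zero. It is continuous away from $p$, and is normalised to behave like $\log(1/|z-p|)$ at $p$, or like $\log|z|$ if $p=\infty$. The following is an estimate of Ahlfors--Carleman type (see \cite{GM}). We give a proof because we need an absolute constant, and $\Omega$ need not be simply connected.

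\begin{lemma}\label{lem:4}
If $z,p\in\Omega$ and $\mathrm{d}(\tau(z),\tau(p))>2/\pi$, then
\[
g_p(z)\leq27\exp\left(-\tfrac\pi2\,\mathrm{d}(\tau(z),\tau(p))\right).
\]
\end{lemma}

\begin{proof}
Write $g=g_p$. For $0<t<S/2$ let $\Omega_t=\{w\in\Omega:\mathrm{d}(\tau(w),\tau(p))>t\}$. For all but finitely many $t$, the boundary of $\Omega_t$ within $\Omega$ consists of two vertical cross-cuts of the channel, at abscissae $x_\pm(t)$ with $|dx_\pm/dt|=\theta(x_\pm)$. Put
\[
D(t)=\iint_{\Omega_t}|\nabla g|^2,\quad\Gamma(t)=\sup_{\Omega_t}g,\quad Q(t)=\sum_\pm\theta(x_\pm)\int_{|y|<\theta(x_\pm)}|\nabla g(x_\pm+iy)|^2dy.
\]
The functions $D$ and $\Gamma$ are finite and non-increasing, and $-D'=Q$ almost everywhere.

A cross-cut has length $2\theta$, and $g$ vanishes at its ends. The inequalities of Wirtinger and Cauchy--Schwarz therefore give, on each cross-cut,
\[
\int|gg_x|\,dy\leq\frac{2\theta}{\pi}\norm{g_y}_2\norm{g_x}_2\leq\frac\theta\pi\int|\nabla g|^2dy,\qquad\max g^2\leq\frac\theta2\int g_y^2\,dy.
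\]
Apply Green's formula to $(g-\varepsilon)_+$ and $g$ on $\Omega_t$, and let $\varepsilon\to0$. This bounds $D(t)$ by the integral of $|gg_x|$ over the two cross-cuts, so $D\leq Q/\pi$. The maximum principle gives $\Gamma^2\leq Q/2$. Since the flux of $g$ through each regular level set is $2\pi$, the coarea formula gives $\iint_{\{0<g\leq c\}}|\nabla g|^2=2\pi c$, and so $D\leq2\pi\Gamma$. Altogether, almost everywhere,
\[
-D'\geq\frac{D^2}{2\pi^2}\qquad\text{and}\qquad-D'\geq\pi D.
\]
As $D$ is non-increasing, both can be integrated. The first gives $D(1/\pi)\leq2\pi^3$, and the second then gives $D(t)\leq2\pi^3e^{1-\pi t}$ for $t\geq1/\pi$. Hence for $t\geq2/\pi$,
\[
\frac{\Gamma(t)^2}{\pi}\leq\int_{t-1/\pi}^t\frac{Q}{2}\leq\frac{D(t-1/\pi)}{2}\leq\pi^3e^{2-\pi t}.
\]
Let $t$ increase to $\mathrm{d}(\tau(z),\tau(p))$, and note that $\pi^2e<27$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:1}]
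By homogeneity it is enough to bound $\norm{H(T)}$ when $\sup_{\srg{T}}\norm{H}<1$. By \eqref{eq:max} and Lemma~\ref{lem:1}, there is a polygon $Y$ that encloses $T$, avoids $p_1,\ldots,p_m$, and on which $\norm{H}\leq1$. If $S=0$, then $\rho(Y)\leq2$ and Lemma~\ref{lem:3} gives $\norm{H(T)}\leq3$. So let $S>0$.

We first find the part of the channel in which $H$ can be large. Since $\log\norm{H}$ is subharmonic away from the poles, the maximum principle gives $\log\norm{H}\leq\sum_jn_jg_{p_j}$ on $\Omega$. Put $t_j=\tau(p_j)$, and define on $\R/S\mathbb{Z}$
\[
v(t)=27\sum_{j=1}^mn_j\exp\left(-\tfrac\pi2\,\mathrm{d}(t,t_j)\right),\qquad J=\{t:v(t)>1/10\}.
\]
Any $t\notin J$ is at distance more than $2/\pi$ from every $t_j$. So by Lemma~\ref{lem:4},
\begin{equation}\label{eq:small}
\norm{H(z)}\leq M:=e^{1/10}\qquad\text{whenever }z\in\Omega\text{ and }\tau(z)\notin J.
\end{equation}
The function $v$ is convex between consecutive points $t_j$, so the complement of $J$ consists of at most $m$ arcs. Outside the union of the arcs $\mathrm{d}(t,t_j)\leq\frac2\pi\log(270n_j)$, the integral of $v$ is at most $4m/(10\pi)$. The part of $J$ lying there consequently has length at most $4m/\pi$, and
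\begin{equation}\label{eq:J}
|J|\leq\frac4\pi\sum_{j=1}^m\left(\log n_j+\log270+1\right).
\end{equation}

We now fill in the rest of the channel. The set $E=\{x\in(a,b):s(x)\notin J\}$ is a union of at most $m+1$ intervals. Let $q_k(x)=r_k^2-(x-\alpha_k)^2$. Retain the $k$th inner circle if $q_k(x_k)=\theta(x_k)^2>0$ at some point $x_k\in[a,b]\setminus E$, and discard it otherwise. This produces a polygon $Y'\supseteq Y$ that encloses $T$, and whose lower profile $\theta_1$ equals $\theta$ on $[a,b]\setminus E$. Each point of $Y'\setminus Y$ lies in the channel of $Y$ and has real part in $E$. By \eqref{eq:small}, $H$ has no poles on $Y'$ and $\norm{H}\leq M$ there.

Over each interval $E_0$ of $E$, at most two circles are needed to describe $\theta_1$. To see this, take two retained circles for which $x_k$ and $x_l$ are both to the left of $E_0$. The function $q_k-q_l$ is affine, non-negative at $x_k$ and non-positive at $x_l$. It therefore vanishes to the left of $E_0$, and does not change sign on $E_0$. So among all such $q_k$, one is largest throughout $E_0$. The same holds for those with $x_k$ to the right of $E_0$.

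It follows that $\partial Y'\setminus Y$ lies on at most $2m+2$ inner circles, and that
\[
\rho(Y')\leq2+\frac1\pi\int_{\{\theta_1>0\}}\frac{dx}{\theta_1(x)}\leq2+\frac{|J|}{\pi}+(2m+2).
\]
By Lemma~\ref{lem:2}, the hypotheses of Lemma~\ref{lem:3} hold on $Y'$ with $\rho'=\rho(Y')+(2m+2)(M-1)$. Therefore
\[
\norm{H(T)}\leq\frac{|J|}{\pi}+2mM+2+2M+M^2.
\]
The upper bound follows from \eqref{eq:J}, because $\frac4{\pi^2}(\log270+1)+2M<5$ and $2+2M+M^2<6$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:1}]
For $\delta>0$, let $c=\coth(\delta/2)$ and
\begin{equation}\label{eq:Tdelta}
T_\delta=\begin{bmatrix}0&c\\-1/c&0\end{bmatrix}.
\end{equation}
For a unit vector $\vv$ we have
\[
\re\inner{T_\delta\vv}{\vv}=\tfrac12(c-c^{-1})w_1,\qquad\norm{T_\delta\vv}^2=\tfrac12(c^2+c^{-2})+\tfrac12(c^2-c^{-2})w_2,
\]
where $(w_1,w_2)=(2\re\bar v_1v_2,|v_2|^2-|v_1|^2)$ ranges over the closed unit disk. Hence $\srg{T_\delta}$ is the union of the two disks with diameters $\pm[i/c,ic]$. We regard all functions as functions of $\zeta=(z-i)/(z+i)$. In this variable the SRG is
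\[
X=\{|\zeta|\leq e^{-\delta}\}\cup\{|\zeta|\geq e^{\delta}\}\cup\{\infty\},
\]
and the eigenvalues $\pm i$ are $0$ and $\infty$. Reading off the upper right entry of $h(T_\delta)$ gives
\begin{equation}\label{eq:entry}
\norm{h(T_\delta)}\geq\frac c2\,|h(0)-h(\infty)|\geq\frac1\delta\,|h(0)-h(\infty)|.
\end{equation}
The function $(1+\zeta^m)/(1-\zeta^m)$ has $m$ simple poles and is bounded by $\coth(m\delta/2)$ on $X$. So $K(n_1,\ldots,n_m)\geq\coth(\delta/2)\tanh(m\delta/2)$, which tends to $m$ as $\delta\to0$.

For the other bound we may drop every $j$ with $n_j<560$, since then $\frac4{\pi^2}\log n_j<3$. So assume that all $n_j\geq560$, and put
\[
N_j=\lfloor n_j/4\rfloor,\qquad\ell_j=\frac2\pi\log N_j\geq\pi,\qquad\delta=\frac{\pi}{\ell_1+\cdots+\ell_m}\leq1.
\]
Divide the unit circle into arcs $I_j$ of length $2\delta\ell_j$, with midpoints $\zeta_j$ and with endpoints $e_1,\ldots,e_m$. We take $\zeta_1=1$, which corresponds to $z=\infty$. For $\omega$ on the unit circle, let $\delta u(\omega)$ be the arc length from $\omega$ to the nearest $e_k$. We will construct a rational $h$ with poles at the $\zeta_j$ that is bounded by $1$ on $X$, and is close to $1$ at $0$ and to $-1$ at $\infty$.

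\emph{Step 1.} For each $j$ there is a rational function $F_j$, whose only pole is at $\zeta_j$ and has order $2N_j$, such that
\begin{equation}\label{eq:faber}
\left|\frac{F_j(\zeta)}{F_j(\omega)}\right|\leq\frac{e^{-4u(\omega)}}{12}\qquad(\zeta\in X,\ \omega\in I_j).
\end{equation}
We use a Faber polynomial and the classical integral estimate for it (see \cite{KP}). After a rotation $\zeta_j=1$, and we work in the $z$-plane. Let $g$ be Green's function for the exterior of the two disks with pole at $z=\infty$. By symmetry its conjugate $\tilde g$ has period $\pi$ around each disk. So $\Psi=\exp(2N_j(g+i\tilde g))$ is single valued, has no zeros, has a pole of order $2N_j$ at infinity, and is unimodular on the two circles. Let $F_j$ be its polynomial part. For $z$ inside either disk, the Cauchy integral of $\Psi$ over the two circles is $F_j(z)$, and that of $\bar\Psi=1/\Psi$ is zero. Adding the conjugate of the second integral to the first gives
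\[
F_j(z)=\frac1\pi\oint\Psi(\xi)\,d\arg(\xi-z).
\]
The argument has total variation at most $2\pi$ on each circle. Hence $|F_j|\leq4$ on the disks, and by the maximum principle $|F_j-\Psi|\leq5$ outside them.

In the $\zeta$-plane, $w\mapsto\zeta_je^{i\delta w}$ maps the strip $|\im w|<1$ into the complement of $X$. Green's function for the strip with pole $0$ is $\log|\coth(\pi w/4)|$, which is at least $2e^{-\pi|w|/2}$ for real $w$. A point $\omega\in I_j$ is the image of a real $w$ with $|w|=\ell_j-u$, where $u=u(\omega)$. By Lindel\"of's principle, $g(\omega)\geq2e^{\pi u/2}/N_j$. Therefore $|F_j(\omega)|\geq e^{4+4u}-5\geq48e^{4u}$, which proves \eqref{eq:faber}.

\emph{Step 2.} We choose a function to approximate, leaving room for an error near the points $e_k$. Let
\[
B(\zeta)=\delta\sum_{k=1}^m\frac{e_k+\zeta}{e_k-\zeta},\qquad P(\zeta)=\sum_{k=1}^m\frac{\delta^2}{|\zeta-e_k|^2},
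\]
and set $f=e^{-B}$ for $|\zeta|<1$ and $f=-e^{B}$ for $|\zeta|>1$. Since $\re B=(1-|\zeta|^2)P/\delta$, we have $|f|\leq1$ everywhere and $|f|\leq e^{-P/2}$ on $X$. Also $f(0)=-f(\infty)=e^{-\delta m}$.

We claim that $P\leq5$ on $X$. Each $\zeta\in X$ is at distance at least $\delta/2$ from the unit circle, so the nearest endpoint $e_*$ contributes at most $4$. If the shorter route from $e_*$ to $e_k$ covers $l$ of the arcs, then $|\zeta-e_k|\geq\frac12|e_k-e_*|\geq2\delta l$. The remaining terms thus add up to at most $2\sum_{l\geq1}(2l)^{-2}<1$.

\emph{Step 3.} Let $f_+$ and $f_-$ be the boundary values of $f$ from inside and outside the unit circle, and put $\chi=(f_+-f_-)/(2\pi i)$. Then $|\chi|\leq1/\pi$, and for $|\zeta|\neq1$ Cauchy's formula gives $f(\zeta)=f(\infty)+\oint\chi(\omega)(\omega-\zeta)^{-1}d\omega$. On each half of each $I_j$, let $\psi$ be the primitive of $\chi\,d\omega$ that vanishes at the endpoint of $I_j$. Then $|\psi|\leq\delta u/\pi$, and integration by parts yields constants $c_j$ with
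\[
f(\zeta)=f(\infty)+\sum_{j=1}^m\frac{c_j}{\zeta_j-\zeta}+\sum_{j=1}^m\int_{I_j}\frac{\psi(\omega)}{(\omega-\zeta)^2}\,d\omega.
\]
Define
\[
h(\zeta)=f(\infty)+\sum_{j=1}^m\frac{c_j}{\zeta_j-\zeta}+\sum_{j=1}^m\int_{I_j}\frac{\psi(\omega)}{(\omega-\zeta)^2}\left(1-\frac{F_j(\zeta)}{F_j(\omega)}\right)^2d\omega.
\]
The new factor cancels the double pole at $\zeta=\omega$. So $h$ is rational, with a pole of order at most $4N_j\leq n_j$ at $\zeta_j$ and no other poles. If $m=1$, it is a polynomial in $z$.

Let $\zeta\in X$. By \eqref{eq:faber}, the new factor differs from $1$ by at most $e^{-4u}/4$. If $e_k$ is the endpoint nearest to $\omega$, then $|\zeta-e_k|\leq|\zeta-\omega|+\delta u\leq(1+2u)|\zeta-\omega|$. Each $e_k$ is adjacent to two half arcs, and $|d\omega|=\delta\,|du|$. Therefore
\[
|h(\zeta)-f(\zeta)|\leq\frac{P(\zeta)}{2\pi}\int_0^\infty u(1+2u)^2e^{-4u}du=\frac{9P(\zeta)}{64\pi}\leq\frac{P(\zeta)}6.
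\]
Since $e^{-P/2}+P/6\leq1$ for $0\leq P\leq5$, we obtain $|h|\leq1$ on $X$. Moreover $P(0)=\delta^2m$ and $P(\infty)=0$, so \eqref{eq:entry} gives
\[
\norm{h(T_\delta)}\geq\frac{2e^{-\delta m}-\delta^2m/6}{\delta}\geq\frac2\delta-\frac{13m}6=\frac4{\pi^2}\sum_{j=1}^m\log N_j-\frac{13m}6.
\]
Finally $N_j\geq n_j/5$, and $\frac4{\pi^2}\log5+\frac{13}6<3$.
\end{proof}

\subsection{Operators with no real spectrum}\label{sec:32}

If $\sigma(T)$ avoids the real axis, then by ii) so does $\srgc{T}$. The upper half of $\srgc{T}$ is then a compact convex subset of the hyperbolic plane, and we denote its hyperbolic area by $A(T)$. In this case the mass in Lemma~\ref{lem:2} has a geometric meaning, and the result of \cite{LS,CG26} quoted in v) turns it into a bound that does not depend on the degree.

\begin{theorem}\label{thm:2}
Let $T$ be an operator with $\sigma(T)\cap\R=\emptyset$. Then $\sigma(T)\subseteq\srgc{T}$, and every scalar function $h$ holomorphic near $\srgc{T}$ satisfies
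\[
\norm{h(T)}\leq\left(2+\frac{A(T)}{\pi}\right)\sup_{z\in\srg{T}}|h(z)|.
\]
Neither $2$ nor $1/\pi$ can be replaced by a smaller number. For matrix valued $h$, the inequality holds with $3$ in place of $2$.
\end{theorem}

\begin{proof}
Since $T-\alpha$ is invertible for all real $\alpha$, either alternative in \eqref{eq:sep} implies that $z\notin\sigma(T)$. So $\Sigma(T)=\srgc{T}$. By Lemma~\ref{lem:1}, any neighbourhood of this set contains a polygon $Y$ that encloses $T$ and avoids $\R$. For such a polygon
\[
\rho(Y)=2+\frac1\pi\int_a^b\left(\frac1\theta-\frac1\Theta\right)dx=2+\frac1\pi\iint_{Y\cap\{y>0\}}\frac{dx\,dy}{y^2}.
\]
By Lemma~\ref{lem:2} we may apply v) with $\lambda\,|d\xi|=-dx/(2\pi y)$. As $\rho(Y)\geq2$, it shows that $Y$ is $\rho(Y)$-spectral. Runge's theorem extends the bound to functions holomorphic near $Y$. For matrix valued functions Lemma~\ref{lem:3} gives the constant $\rho(Y)+1$. Both inequalities follow on shrinking the neighbourhood.

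For the matrix in \eqref{eq:Tdelta}, the upper half of the SRG is a hyperbolic disk of radius $\log c$, so $2+A(T_\delta)/\pi=c+1/c$. If $h(z)$ is the sign of $\im z$, then $\norm{h(T_\delta)}=c$. Letting $c\to\infty$ shows that $1/\pi$ is optimal.

Now take any operator $T$ and a large real $t$. A unit vector with $\inner{T\vv}{\vv}=w$ contributes to the upper half of $\srg{T+it}$ the point
\[
\re w+i\sqrt{(t+\im w)^2+\norm{T\vv}^2-|w|^2}=w+it+O(1/t).
\]
Hence $A(T+it)\to0$. Apply the inequality to $T+it$, with $h(z)=p(z-it)$ in the upper half-plane and $h=0$ in the lower one. In the limit it becomes Crouzeix's inequality for the polynomial $p$. There the constant $2$ is attained by $p(z)=z$ and $T=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, so it is optimal here as well.
\end{proof}

\subsection{A mapping theorem}\label{sec:33}

To use $h(T)$ as a component in a further SRG calculation one needs its SRG, and not just its norm. For real M\"obius maps this is provided by iv). Because \eqref{eq:deg} does not depend on the location of the poles, it yields a version of iv) for all rational functions.

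\begin{theorem}\label{thm:3}
Let $T$ be an operator, let $h$ be a scalar rational function of degree $n\geq1$ with no poles on $\Sigma(T)$, and let $C$ be the hyperbolic convex hull of $h(\Sigma(T))$. Then every real point of $\srg{h(T)}$ lies in $C$, and every point of $\srg{h(T)}$ in the upper half-plane is within hyperbolic distance $\log(5n+6)$ of $C$. The distance cannot be replaced by any number less than $\log n$. If $\sigma(T)\cap\R=\emptyset$, it can be replaced by $\log(2+A(T)/\pi)$.
\end{theorem}

\begin{proof}
By ii), a real point of $\srg{h(T)}$ lies in $\sigma(h(T))=h(\sigma(T))\subseteq C$. If $C\subseteq\R$, then $C$ is a single point $\alpha$, and Theorem~\ref{thm:1} applied to $h-\alpha$ gives $h(T)=\alpha I$. Otherwise $C$ is the closure of its non-real points. Let $w\in\srg{h(T)}\setminus C$ lie in the upper half-plane, and let $w_0$ be the point of $C$ nearest to it, at hyperbolic distance $r$. Choose a real M\"obius map $L$ with $L(w_0)=i$ and $L(w)=ie^r$.

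We claim that $|L|\leq1$ on $C$. If not, $L(C)$ contains a geodesic segment from $i$ to a point outside the closed unit disk. This segment makes an acute angle with $[i,ie^r]$, so it contains points closer to $ie^r$ than $i$ is, contrary to the choice of $w_0$. Thus $L\circ h$ has degree $n$ and is bounded by $1$ on $\Sigma(T)$. By iv) and \eqref{eq:deg},
\[
e^r=|L(w)|\leq\norm{L(h(T))}\leq5n+6.
\]
If $T$ has no real spectrum, Theorem~\ref{thm:2} can be used in the last step instead.

For the lower bound let $n\geq2$, and take $T_\delta$ with $h=(1+\zeta^n)/(1-\zeta^n)$ as in Section~\ref{sec:31}. Then $C$ lies in the disk $|z|\leq\coth(n\delta/2)$, while $\srg{h(T_\delta)}$ contains a point of modulus $\coth(\delta/2)$. That point is not in $C$, so it is not real. Its distance to $C$ is at least $\log(\coth(\delta/2)\tanh(n\delta/2))$, which tends to $\log n$ as $\delta\to0$.
\end{proof}

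\section{Conclusions}

A linear operator may be treated as a complex number ranging over its SRG, and we have found the price of doing so. It is $\frac4{\pi^2}\log n+O(1)$ for polynomials of degree $n$, and one such term per pole for rational functions, in every dimension and for every shape of the SRG. When there is no real spectrum the price is also at most $2+A/\pi$, a hyperbolic form of Crouzeix's inequality that has the usual one as a limiting case. The same estimates place the SRG of a rational function of the operator within an explicit hyperbolic distance of the region predicted by the scalar calculation.

\begin{thebibliography}{99}

\bibitem{BBC} C. Badea, B. Beckermann and M. Crouzeix, \emph{Intersections of several disks of the Riemann sphere as $K$-spectral sets}, Commun. Pure Appl. Anal. \textbf{8} (2009), 37--54.

\bibitem{CFS} T. Chaffey, F. Forni and R. Sepulchre, \emph{Graphical nonlinear system analysis}, arXiv:2107.11272.

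\bibitem{Cro04} M. Crouzeix, \emph{Bounds for analytical functions of matrices}, Integral Equations Operator Theory \textbf{48} (2004), 461--477.

\bibitem{Cro07} M. Crouzeix, \emph{Numerical range and functional calculus in Hilbert space}, J. Funct. Anal. \textbf{244} (2007), 668--690.

\bibitem{CG19} M. Crouzeix and A. Greenbaum, \emph{Spectral sets: numerical range and beyond}, SIAM J. Matrix Anal. Appl. \textbf{40} (2019), 1087--1101.

\bibitem{CG26} M. Crouzeix and A. Greenbaum, \emph{Update to: Spectral sets: numerical range and beyond}, arXiv:2609.22460.

\bibitem{CP} M. Crouzeix and C. Palencia, \emph{The numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl. \textbf{38} (2017), 649--655.

\bibitem{DD} B. Delyon and F. Delyon, \emph{Generalization of von Neumann's spectral sets and integral representation of operators}, Bull. Soc. Math. France \textbf{127} (1999), 25--41.

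\bibitem{GM} J. B. Garnett and D. E. Marshall, \emph{Harmonic measure}, Cambridge University Press, 2005.

\bibitem{GW} A. Greenbaum and N. Wellen, \emph{Comparison of $K$-spectral set bounds on norms of functions of a matrix or operator}, Linear Algebra Appl. \textbf{694} (2024), 52--77.

\bibitem{Jin} S. Jin, \emph{The numerical range is a 2-spectral set}, Preprints.org 202607.1919, 2026.

\bibitem{KP} T. K\"ovari and Ch. Pommerenke, \emph{On Faber polynomials and Faber expansions}, Math. Z. \textbf{99} (1967), 193--206.

\bibitem{Lak} G. Lakos, \emph{The elliptical range theorem for the conformal range}, arXiv:2603.23545.

\bibitem{LS} E. Lorist and F. L. Schwenninger, \emph{A solution to Crouzeix's conjecture}, arXiv:2608.03841.

\bibitem{NP} T. Nauta and R. Pates, \emph{Computable characterisations of scaled relative graphs of closed operators}, arXiv:2511.08420.

\bibitem{OAI} OpenAI, \emph{A direct proof of the complete Crouzeix inequality}, preprint, github.com/openai/math, 2026.

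\bibitem{Pat} R. Pates, \emph{The scaled relative graph of a linear operator}, arXiv:2106.05650.

\bibitem{PT} M. Putinar and G. Tsikalas, \emph{A general framework for universal bounds on the analytic functional calculus}, arXiv:2611.01503.

\bibitem{RS} T. Ransford and F. L. Schwenninger, \emph{Remarks on the Crouzeix--Palencia proof that the numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl. \textbf{39} (2018), 342--345.

\bibitem{RHY} E. K. Ryu, R. Hannah and W. Yin, \emph{Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry}, Math. Program. \textbf{194} (2022), 569--619.

\bibitem{Sch} F. L. Schwenninger, \emph{Functional calculus estimates for Tadmor--Ritt operators}, arXiv:1507.00049.

\bibitem{Vit} P. Vitse, \emph{A band limited and Besov class functional calculus for Tadmor--Ritt operators}, Arch. Math. \textbf{85} (2005), 374--385.

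\end{thebibliography}

\end{document}
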